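# A Short Proof of the $\mathcal{O}(1/t)$ Convergence to the Smallest Enclosing Ball of a Finite Set

Claude

*Autonomous unpublished manuscript*

***Abstract*— Martinetz and Madany Mamlouk [10] showed that the farthest point iteration of Badoiu and Clarkson approximates the smallest enclosing ball of a finite set to precision $\epsilon$ within $\min(a/\epsilon,1/\epsilon^2)$ steps, where $a$ depends on the set. We give a short, self-contained proof. It looks backwards from a step at which the scaled error is as large as it has ever been, and combines two inequalities with a count of the points. It needs neither an induction on the dimension nor an invariant set. The same argument proves the perceptron cycling theorem.**

## I. Introduction

Let $S\subset\mathbb{R}^d$ consist of $n\ge2$ points, and let its smallest enclosing ball (SEB) have center $\mathbf{c}$ and radius $R$. The algorithm of Badoiu and Clarkson [2] starts from a point $\mathbf{c}_0$. In step $t$ it picks a point $\mathbf{x}_t\in S$ at the largest distance $R_t$ from $\mathbf{c}_t$ and moves to

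$$\mathbf{c}_{t+1}=\mathbf{c}_t+\frac{1}{1+t}(\mathbf{x}_t-\mathbf{c}_t).\tag{1}$$

The ball of radius $R_t$ around $\mathbf{c}_t$ encloses $S$. We call it an $\epsilon$-approximate SEB if both $\|\mathbf{c}_t-\mathbf{c}\|/R$ and $(R_t-R)/R$ are at most $\epsilon$. These errors are bounded by $1/\sqrt t$ in [2], and by $a/t$ in [10] (see also [11]).

The second bound says that the scaled error $t(\mathbf{c}_t-\mathbf{c})$ stays bounded. The argument in [10] descends through subspaces of decreasing dimension and appeals to perceptron convergence at each descent. Boundedness can also be deduced from the perceptron cycling theorem [5], [12], but then the difficulty lies in that theorem. Its classical proof is an induction on the dimension. Later proofs of the theorem and its variants construct special convex sets: intersections of cylinders [1], convex hulls built from chains of subspaces [6], or polytopes with graded face cuts [8].

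We prove the theorem of [10] directly, by comparing the iterates with one of largest scaled error.

## II. A Short Proof

**Theorem:** For every set $S$ of $n\ge2$ points in $\mathbb{R}^d$ there is a constant $a\ge1$, depending only on $S$, such that

$$\frac{R_t-R}{R}\le\frac{\|\mathbf{c}_t-\mathbf{c}\|}{R}\le\min\left(\frac at,\frac1{\sqrt t}\right)\qquad(t\ge1)\tag{2}$$

for every $\mathbf{c}_0$ and every choice among farthest points. Hence, for $0<\epsilon\le1$, an $\epsilon$-approximate SEB is reached within $\lceil\min(a/\epsilon,1/\epsilon^2)\rceil$ steps and $\mathcal{O}\left(\min(a,1/\epsilon)\frac{nd}{\epsilon}\right)$ time.

We begin with the $1/\sqrt t$ bound, for which we follow [10] and prove the one fact it takes from [2]. The new argument is the one for $a/t$.

Choose the origin and the unit of length so that $\mathbf{c}=\mathbf{0}$ and $R=1$, and put $\mathbf{u}_t=t\mathbf{c}_t$. Then $\mathbf{u}_0=\mathbf{0}$ and

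$$\mathbf{u}_{t+1}=\mathbf{u}_t+\mathbf{x}_t,\qquad\|\mathbf{x}_t\|\le1,\qquad\mathbf{u}_t^T\mathbf{x}_t\le0.\tag{3}$$

Only the last relation needs proof. Every $\mathbf{x}\in S$ satisfies $\|\mathbf{x}\|^2\le1$. Since $\mathbf{x}_t$ is farthest from $\mathbf{c}_t$, it also satisfies $\|\mathbf{x}\|^2-2\mathbf{c}_t^T\mathbf{x}\le1-2\mathbf{c}_t^T\mathbf{x}_t$. Averaging these with weights $1-\lambda$ and $\lambda\in(0,1)$ gives

$$\|\mathbf{x}-\lambda\mathbf{c}_t\|^2\le1-2\lambda\,\mathbf{c}_t^T\mathbf{x}_t+\lambda^2\|\mathbf{c}_t\|^2 .$$

If $\mathbf{c}_t^T\mathbf{x}_t$ were positive, a small $\lambda$ would yield an enclosing ball of radius less than one. This proves (3). It follows that $\|\mathbf{u}_{t+1}\|^2\le\|\mathbf{u}_t\|^2+1$, and so $\|\mathbf{u}_t\|\le\sqrt t$.

For the $a/t$ bound we need one constant. The convex hulls of the nonempty linearly independent subsets of $S$ are finitely many compact sets, none containing the origin. Let $\gamma\in(0,1]$ be the least of their distances from the origin, and put $q=2/\gamma\ge2$.

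$(*)$ *Every nonzero sum $\mathbf{v}$ of points of $S$, with repetitions allowed, has the form $\alpha\mathbf{z}$, where $\alpha>0$ and $\mathbf{z}$ is a convex combination of the summands with $\|\mathbf{z}\|\ge\gamma$.*

This is Carathéodory's argument. Write $\mathbf{v}$ as a positive combination of as few of its summands as possible. These are linearly independent, since otherwise subtracting a suitable multiple of a linear relation would remove one coefficient and keep the others nonnegative. Now take $\alpha$ to be the sum of the coefficients.

To bound all $\|\mathbf{u}_t\|$, it suffices to bound $\|\mathbf{u}_N\|$ for those $N$ with $\|\mathbf{u}_s\|\le\|\mathbf{u}_N\|$ for all $s\le N$. Fix such an $N$ and write $\mathbf{w}=\mathbf{u}_N$. For $0\le s\le N$ let

$$\begin{aligned}\mathbf{v}_s&=\mathbf{w}-\mathbf{u}_s=\mathbf{x}_s+\dots+\mathbf{x}_{N-1},\\ m_s&=\max\{0,\mathbf{w}^T\mathbf{x}_s,\dots,\mathbf{w}^T\mathbf{x}_{N-1}\},\end{aligned}$$

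so that $\mathbf{v}_N=\mathbf{0}$ and $m_N=0$. These two quantities control each other.

i) Expanding $\|\mathbf{w}-\mathbf{v}_s\|^2\le\|\mathbf{w}\|^2$ gives $\|\mathbf{v}_s\|^2\le2\mathbf{w}^T\mathbf{v}_s$. If $\mathbf{v}_s\ne\mathbf{0}$, write $\mathbf{v}_s=\alpha\mathbf{z}$ as in $(*)$ and divide by $\alpha$ to get $\|\mathbf{v}_s\|\,\|\mathbf{z}\|\le2\mathbf{w}^T\mathbf{z}\le2m_s$. Thus, for all $s\le N$,

$$\|\mathbf{v}_s\|\le q\,m_s.\tag{4}$$

ii) For $s<N$ we have $\mathbf{w}=\mathbf{u}_s+\mathbf{x}_s+\mathbf{v}_{s+1}$. Taking the inner product with $\mathbf{x}_s$ and using (3) gives

$$\mathbf{w}^T\mathbf{x}_s\le1+\|\mathbf{v}_{s+1}\|.\tag{5}$$

Together, (4) and (5) yield

$$m_s=\max(m_{s+1},\mathbf{w}^T\mathbf{x}_s)\le1+q\,m_{s+1}.$$

Now let $s$ run down from $N-1$ to $0$. The maximum can change only when $\mathbf{x}_s$ is not among $\mathbf{x}_{s+1},\dots,\mathbf{x}_{N-1}$. This happens at most $n$ times, however large $N$ is. Therefore $m_0\le1+q+\dots+q^{n-1}\le q^n$, and by (4)

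$$\|\mathbf{u}_N-\mathbf{u}_0\|=\|\mathbf{v}_0\|\le q^{n+1}.\tag{6}$$

Since $\mathbf{u}_0=\mathbf{0}$, we have $\|\mathbf{u}_t\|\le\min(a,\sqrt t)$ for all $t$, with $a=(2/\gamma)^{n+1}$. Division by $t$ gives the second inequality in (2). The first is the triangle inequality. Each step computes $n$ distances and so takes $\mathcal{O}(nd)$ time. ∎

## III. A Bound for the Perceptron

The derivation of (6) used only (3) and the finiteness of $S$. It used neither the farthest point rule nor $\mathbf{u}_0=\mathbf{0}$.

So let $S$ be any set of $n$ vectors in the unit ball, not all zero, and define $\gamma$ as above. Let $(\mathbf{u}_t)$ satisfy (3) with $\mathbf{x}_t\in S$ and an arbitrary $\mathbf{u}_0$. Given $t$, apply (6) to a longest vector $\mathbf{u}_N$ among $\mathbf{u}_0,\dots,\mathbf{u}_t$. We obtain

$$\|\mathbf{u}_t\|\le\|\mathbf{u}_N\|\le\|\mathbf{u}_0\|+(2/\gamma)^{n+1}.$$

This is the perceptron cycling theorem of Block and Levin [5], with an explicit constant.

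## IV. Discussion

The proof in [10] first discards the points inside the ball, then projects and separates a case of positive margin from one of zero margin. In the latter case it needs the selected points to lie eventually in a hyperplane, where the argument starts again. That step is delicate: updates within the hyperplane can also lengthen $\mathbf{u}_t$, so the usual perceptron estimate does not apply verbatim. Inequalities (4) and (5) replace all of these stages, and they treat interior points and degenerate configurations like any others.

Several ingredients have precedents. Statement $(*)$ is standard, and estimates of this kind underlie Hoffman's error bound [9]. The classical treatment of cycling [12] also uses an iterate of extremal length, but follows the sequence forwards from a shortest one. Counting the distinct elements used in a stretch of an iteration is familiar from work on products of projections [3], [7]. Our contribution is the backward estimate (4)–(6) from a longest iterate, which we have not seen elsewhere.

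The value $(2/\gamma)^{n+1}$ is crude. Once boundedness is known, (2) holds for each run with $\sup_t\|\mathbf{u}_t\|$ in place of $a$, which is the constant used in [10]. The longer argument of [6] gives a bound with exponent $d-1$, in terms of a different geometric parameter. Some dependence on $S$ is unavoidable, since for $d\ge3$ no bound in terms of $d$ alone exists [4].
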